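# DEPTH CLIFFS: EXACT DEPTH FLOORS AT POLYNOMIAL SIZE, AND A TASK WITH NO CANONICAL SERIAL DEPTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Instance serial depth measures an input by its shallowest derivation in a canonical rule system of polynomial size. We show that a task need not have a best such system, even up to polynomial factors. The cause is a *depth cliff*, which we prove unconditionally for non-uniform, non-monotone AND/OR circuits of unbounded fan-in. For every integer $c\ge3$, every $\varepsilon>0$ and every depth $3\le d=o(\log n/\log\log n)$, an explicit $n$-bit function has optimal depth exactly $d$ at every size from $O(n^2)$ to $n^{c-\varepsilon}$, and has depth 3 at size $n^{c+1+o(1)}$. Combining cliffs realizes every non-increasing dependence of depth on the integer size exponent, for depths between 4 and $o(\log n/\log\log n)$. Two speedup theorems follow. For one language in P, every polynomial-size circuit family of depth $D$ can be replaced by one of depth $\log D$. For another, every polynomial-size rule system can be replaced by one whose serial depth, on almost every instance, is at most any prescribed root of the original. The second theorem also holds at polynomial depths if derivations may cite only the cells that the computation visits. Threshold gates, and hence log-precision Transformers, are outside the scope of the lower bounds.

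## 1 INTRODUCTION

CoT-Depth (Anonymous, 2026) proposes to budget chain of thought (CoT) by *instance serial depth* $d_{\mathcal R}(x)$, the least depth of a derivation of the answer in a rule system $\mathcal R$. It proves a linear floor for pointer chasing in a class of narrow hard-attention models. It also observes that a larger computation removes the floor, since transitive closure follows $d$ pointers in $O(\log d)$ rounds.

This leaves two questions about how far the theory can go. First, can a linear floor be proved at large polynomial size, with no restriction on how the input is addressed? Second, can the hand-picked canonical system be replaced by the *best* polynomial-size system, making serial depth a property of the task? For AND/OR computation the first answer is yes, up to nearly logarithmic depth. The same lower bound shows that the second answer is no.

**Wide pointers.** Our tasks follow a pointer of $m$ bits through $d$ layers. Each bit of the next pointer is read from a table addressed by about $m/c$ bits of the current one. The input consists of the tables, so its length $n$ is about $2^{m/c}$, while the pointer has about $n^c$ possible values.

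**Matching upper and lower bounds.** Following the pointer takes depth $d$. We prove that no circuit of size $2^{(1-\varepsilon)m}$ saves even one level. Once a circuit can afford to enumerate pointer values, the depth falls to $O(\log d)$, or to 3 for a variant whose last layer records the route.

**Our contributions.**

- **An exact floor followed by a collapse.** For $d\le\delta\log n/\log\log n$, where $\delta$ depends on $c$ and $\varepsilon$, the optimal depth is exactly $d$ from quadratic size up to size $n^{c-\varepsilon}$ (Theorems 3.4 and 3.5). Rule systems below this size have a linear floor on almost every instance (Corollary 3.6).
- **Arbitrary size–depth curves.** For depths between 4 and $o(\log n/\log\log n)$, monotonicity is the only constraint on how optimal depth depends on the integer size exponent (Theorem 3.8). This gives a Blum-type speedup theorem for polynomial-size circuit depth (Corollary 3.9).
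- **A task with no canonical rule system.** Every polynomial-size system for one explicit task is beaten polynomially by another on almost all instances (Theorem 3.10). For restricted derivations this extends to polynomial depths, using Theorem 3.7.

## 2 RELATED WORK

**Serial depth and CoT.** Li et al. (2024) simulate constant-depth, constant-precision Transformers by $\mathrm{AC}^0$ circuits. Svete et al. (2026) relate looped Transformers to circuits of growing depth, and Brown-Cohen et al. (2026) use circuit depth to measure serial computation in neural networks. Appendix Q of CoT-Depth notes that two rule systems for one task can differ exponentially in depth. That observation leaves open whether some system is best.

**Size and depth in general circuits.** Depth hierarchy theorems give functions whose depth cannot be reduced at any polynomial size (Håstad, 1986; Håstad et al., 2017). Clique-type problems need a large size exponent at every constant depth (Rossman, 2008; Amano, 2010; Chukhin, 2026), but are not known to have small circuits at any depth. Small-distance connectivity has gradual trade-offs: in the ranges where its optimal depth is known, it is $\Theta(\log d)$ at every large polynomial size (Rossman, 2014; 2024; see also Chen et al., 2016). Prefix problems have superconstant trade-offs near linear size (Chandra et al., 1983). A cliff combines small circuits at depth $d$, no improvement up to an arbitrarily large polynomial, and a collapse just beyond it. To our knowledge, no earlier example does this for general circuits.

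**Monotone trade-offs and speedup.** Göös et al. (2024) and de Rezende et al. (2025) prove strong size–depth trade-offs for monotone circuits, at much greater depths. Our restricted Theorem 3.7 is in their spirit, whereas Theorem 3.5 permits negation. Blum (1967) obtains functions with no fastest program by diagonalization. Our functions are explicit and lie in P, and the speedup holds against non-uniform circuits.

**Borrowed ideas.** Each layer of our task is a generator in the style of Nisan & Wigderson (1994). Supplying the gates as tables, and the term *thrifty*, come from tree evaluation (Cook et al., 2012). Storing a certificate at a hard-to-compute address is the cheat-sheet idea of Aaronson et al. (2016). Lemma B.3 adapts the first-large-gate argument of Rossman (2008), and Appendix C uses the approximation method of Razborov (1985). The main new step is Lemma B.4, which removes exactly one layer of the task per level of the circuit.

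## 3 THEORETICAL FRAMEWORK: DEPTH CLIFFS AND SPEEDUP

**Setting.** Logarithms are binary. A *circuit* has AND and OR gates of unbounded fan-in over literals and constants. Its *size* is its number of wires. The *height* of a gate is the largest number of gates on a path ending at it. Literals have height 0, and *depth* is the largest height.

### 3.1 Formalization: Rule Systems and Wide Pointers

**Definition 3.1 (Rule system).** *A rule system for a Boolean function $f$ has facts, including the input literals and two answers $\mathrm{ans}_0,\mathrm{ans}_1$. Each rule derives one fact from at most $\kappa=O(1)$ premises. Literals are never conclusions, and answers are never premises. On input $x$ the axioms are the true literals, and $\mathrm{ans}_{f(x)}$ must be derivable while the other answer is not. The* size *is the number of rules, and $d_{\mathcal R}(x)$ is the least depth of a derivation of the answer.*

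This is the definition in CoT-Depth with the rules instantiated. A side condition on $O(1)$ input bits becomes $O(1)$ further premises.

**Definition 3.2 (Address sets).** *Fix integers $c\ge3$ and $m\ge2^{21}$. Let $q$ be the largest prime with $q^3\le m$, and identify $\mathbb F_q^3$ with the first $q^3$ elements of $[m]$. List the polynomials over $\mathbb F_q$ of degree at most 6 as $P_1,P_2,\dots$, and put*

$$A_j=\bigl\{(u,v,v')\in\mathbb F_q^3:\ vP_j(u)+v'\in\{0,\dots,\lfloor q/c\rfloor-1\}\bigr\}.$$

There are $q^7\ge m^2$ indices $j$, and each set has size $b:=\lfloor q/c\rfloor q^2\le m/c$. For fixed $c$, the prime number theorem gives $q^3=(1-o(1))m$ and $b=(1/c-o(1))m$.

**Definition 3.3 (The tasks).** *Let $d\ge3$. Layer 1 of the input is a word $w_1\in\{0,1\}^m$. Each layer $i=2,\dots,d$ consists of tables $x_{i,j}:\{0,1\}^{A_j}\to\{0,1\}$, which define a word $w_i$ by*

$$w_i(j)=x_{i,j}\bigl(w_{i-1}|_{A_j}\bigr).$$

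*Layers $2,\dots,d-1$ have $m$ tables each.*

- *In $\mathrm{CHASE}_{m,d}$, layer $d$ has one table, and the answer is the bit $w_d$.*
- *In $\mathrm{RECEIPT}_{m,d}$, defined for $d\le m$, layer $d$ has $(d-2)m$ tables. The answer is 1 exactly when $w_d$ equals the concatenation $w_1w_2\cdots w_{d-2}$.*

Input bits are called *cells*. The *visited* cells are those of layer 1 and the addressed cell of each table. A derivation is *thrifty* if all its axioms concern visited cells, and $d^{\rm thr}_{\mathcal R}(x)$ is the least depth of a thrifty derivation of the answer, or $\infty$ if there is none.

The input length is $n=\Theta(dm2^b)$. For fixed $c$ and $d\le m$, this gives $2^m=n^{c+o(1)}$.

### 3.2 Sufficiency: Both Sides of the Cliff

**Theorem 3.4 (Sufficiency).** *The following hold with absolute implied constants.*

1. *Both tasks have circuits of depth $d$ and size $O(dm^24^b)=O(n^2)$. For RECEIPT the output gate is an AND.*
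2. *RECEIPT has circuits of depth 3 and size $O(dm^22^{m+b})$.*
3. *CHASE has a rule system of size $O(dm^22^b)$ and depth $O(d\log m)$, and one of size $O(d2^{3m})$ and depth $O(\log(dm))$. Both have arity 2 and attain these depths on every input by thrifty derivations.*

*Proof sketch (full proof in Appendix A).* Alternate DNF and CNF lookups for (1). For (2), guess $w_{d-1}$, read the alleged route from layer $d$, and check all its steps at once. For (3), use sequential evaluation and pointer doubling.

### 3.3 Necessity: No Level Can Be Saved

**Theorem 3.5 (Necessity).** *Fix $c\ge3$ and $\varepsilon\in(0,1)$. There is $\delta>0$ such that, for all large $m$ and all $3\le d\le\delta m/\log m$, every circuit of size at most $2^{(1-\varepsilon)m}$ and depth at most $d-1$*

1. *agrees with $\mathrm{CHASE}_{m,d}$ on at most a $\frac12+2^{-\delta m}$ fraction of inputs, and*
2. *fails to compute $\mathrm{RECEIPT}_{m,d}$.*

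*Proof sketch (full proof in Appendix B).* Draw a random input, and let only its visited cells beyond layer $j$ vary. We show that every gate of height $j$ then depends on $O(1)$ of these cells. By induction, each child of such a gate sees $O(1)$ bits of $w_j$. The gate is therefore determined by polynomially many (in $m$) auxiliary functions that can be written down without knowing $w_j$. For those functions the later visited cells are at random addresses. Depending on many of them is a coincidence of probability about $2^{-m}$, and the circuit is too small to contain one.

To express this as a step budget, define a *$(\Lambda,W)$-stepper*. Each of its steps is a circuit of depth at most $\Lambda$ and size at most $W$. A step may read the input and all previously computed values, negated or not. Two of its gates indicate whether answer 0 or answer 1 has been given so far, and answers must be correct. Let $T(x)$ be the first step with an answer.

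Steppers include the closure and matrix-squaring iterations of CoT-Depth. By the simulation of Li et al. (2024), they also include constant-depth, constant-precision Transformers, with constant $\Lambda$ and with $W$ polynomial in width and context length.

**Corollary 3.6 (Per-instance floor).** *Fix $c,\varepsilon,\kappa$. There is $\delta>0$ such that the following holds for $\mathrm{CHASE}_{m,d}$ when $m$ is large and $3\le d\le\delta m/\log m$. Every rule system of size at most $2^{(1-\varepsilon)m}$, and every $(\Lambda,2^{(1-\varepsilon)m})$-stepper, satisfies respectively*

$$d_{\mathcal R}(x)\ge d/2,\qquad T(x)\ge d/\Lambda$$

*on all but a $2^{1-\delta m}$ fraction of inputs.*

For thrifty derivations the depth can be exponential in $m$.

**Theorem 3.7 (Deep instances).** *Fix $c,\varepsilon,\kappa$, and let $m$ be large. If $\mathcal R$ is a rule system of size $S$ for $\mathrm{CHASE}_{m,d}$ and $dS\le2^{(1-\varepsilon)m}$, then $d^{\rm thr}_{\mathcal R}(x)\ge d-1$ on all but a $2^{-\varepsilon m/4}$ fraction of inputs.*

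The proof is in Appendix C.

### 3.4 Speedup: No Canonical Depth

Placing cliffs at successive exponents gives the following results, proved in Appendix D.

**Theorem 3.8 (Every profile occurs).** *Let $d_1(N)\ge d_2(N)\ge\cdots\ge4$ be integer-valued functions with $d_1(N)=o(\log N/\log\log N)$. There are functions $F_N:\{0,1\}^N\to\{0,1\}$ such that, for each fixed integer $a\ge1$ and all large $N$, the least depth of a circuit of size at most $N^a$ computing $F_N$ is exactly $d_a(N)$. If $d_a(N)$ is computable in time $\mathrm{poly}(N)$ uniformly for $a\le\log N$, then $(F_N)$ is in P.*

**Corollary 3.9 (Speedup for circuit depth).** *There is a language in P with the following property. If polynomial-size circuits of depth $D(N)$ compute it, then so do polynomial-size circuits whose depth is at most $\log D(N)$ for all large $N$.*

**Theorem 3.10 (No canonical rule system).**

1. *There is a language in P with the following property. For every polynomial-size family of rule systems $\mathcal R$ for it and every $\beta>0$, there is a polynomial-size family $\mathcal R'$ with $d_{\mathcal R'}(x)\le d_{\mathcal R}(x)$ for all $x$, and*
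$$d_{\mathcal R'}(x)\le d_{\mathcal R}(x)^\beta,\qquad d_{\mathcal R}(x)\ge(\log N)^{\Omega(1)}$$
*for all but an $N^{-\Omega(1)}$ fraction of $x\in\{0,1\}^N$.*
2. *For another language in P, the same holds with $d^{\rm thr}$ in place of $d$, and with the lower bound $d^{\rm thr}_{\mathcal R}(x)\ge N^{\Omega(1)}$.*

*The implied constants depend on $\mathcal R$.*

**The characterized regime.** The depth range of Theorem 3.5 meets a standard barrier. Suppose that $\mathrm P$ has polynomial-size formulas. Then circuit evaluation has polynomial-size circuits of depth $O(\log n/\log\log n)$ (see Chen et al., 2016). By Theorem 3.4(1), so do our tasks, with a size exponent independent of $c$. Extending Theorem 3.5 to some $d\le m$ with $d=\omega(m/\log m)$, for every $c$, would therefore separate P from non-uniform $\mathrm{NC}^1$.

The proof uses the switching lemma, so it does not cover threshold gates. In particular, it does not settle Conjecture L.1 of CoT-Depth.

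## 4 CONCLUSION

For AND/OR computation at depths $o(\log n/\log\log n)$, a linear serial floor can persist to any prescribed polynomial size and then vanish. A single task can have infinitely many such drops. Minimizing over polynomial-size rule systems therefore cannot define serial depth for all tasks: a general theory must treat it as a function of both the instance and a size budget. Whether the same cliffs exist for threshold circuits remains open.

## REFERENCES

S. Aaronson, S. Ben-David, and R. Kothari. Separations in query complexity using cheat sheets. *STOC*, 2016.

K. Amano. $k$-subgraph isomorphism on $\mathrm{AC}^0$ circuits. *Computational Complexity*, 2010.

Anonymous. CoT-Depth: Instance-level serial depth governs chain-of-thought budget. Submission to ICLR 2027, 2026.

M. Blum. A machine-independent theory of the complexity of recursive functions. *JACM*, 1967.

J. Brown-Cohen, D. Lindner, and R. Shah. Quantifying the necessity of chain of thought through opaque serial depth. arXiv:2603.09786, 2026.

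A. Chandra, S. Fortune, and R. Lipton. Lower bounds for constant depth circuits for prefix problems. *ICALP*, 1983.

X. Chen, I. Oliveira, R. Servedio, and L.-Y. Tan. Near-optimal small-depth lower bounds for small distance connectivity. *STOC*, 2016.

N. Chukhin. Exhaustive search is hard to beat in constant depth for hyperclique and orthogonal vectors. arXiv:2611.06231, 2026.

S. Cook, P. McKenzie, D. Wehr, M. Braverman, and R. Santhanam. Pebbles and branching programs for tree evaluation. *ACM TOCT*, 2012.

S. de Rezende, N. Fleming, D. Janett, J. Nordström, and S. Pang. Truly supercritical trade-offs for resolution, cutting planes, monotone circuits, and Weisfeiler–Leman. *STOC*, 2025.

P. Erdős and R. Rado. Intersection theorems for systems of sets. *J. London Math. Soc.*, 1960.

M. Göös, G. Maystre, K. Risse, and D. Sokolov. Supercritical tradeoffs for monotone circuits. arXiv:2411.14268, 2024.

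J. Håstad. Almost optimal lower bounds for small depth circuits. *STOC*, 1986.

J. Håstad, B. Rossman, R. Servedio, and L.-Y. Tan. An average-case depth hierarchy theorem for Boolean circuits. *JACM*, 2017.

Z. Li, H. Liu, D. Zhou, and T. Ma. Chain of thought empowers transformers to solve inherently serial problems. *ICLR*, 2024.

N. Nisan and A. Wigderson. Hardness vs randomness. *JCSS*, 1994.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

A. Razborov. Lower bounds on the monotone complexity of some Boolean functions. *Doklady Akademii Nauk SSSR*, 1985.

B. Rossman. On the constant-depth complexity of $k$-clique. *STOC*, 2008.

B. Rossman. Formulas vs. circuits for small distance connectivity. *STOC*, 2014.

B. Rossman. Formula size-depth tradeoffs for iterated sub-permutation matrix multiplication. arXiv:2406.16015, 2024.

A. Svete, W. Merrill, R. Cotterell, and A. Sabharwal. Revisiting padded transformer expressivity: Which architectural choices matter and which don't. arXiv:2605.30523, 2026.

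## A PROOF OF THEOREM 3.4 (SUFFICIENCY)

**(1)** We compute each bit of $w_i$, and its negation, in two forms: one with an OR on top and one with an AND on top. Both have height at most $i$ and top fan-in at most $2^b$. For $i=1$, use gates of fan-in one. For $i>1$, use

$$w_i(j)=\bigvee_{a}\bigl([w_{i-1}|_{A_j}=a]\wedge x_{i,j}(a)\bigr)=\bigwedge_a\bigl([w_{i-1}|_{A_j}\ne a]\vee x_{i,j}(a)\bigr),$$

and negate the table literals to obtain $\neg w_i(j)$. In the first expression, substitute the AND forms for the previous layer and merge adjacent ANDs. Treat the second expression dually. The height rises by one, and each table costs $O(m4^b)$ wires. This handles CHASE.

For RECEIPT, let $z=w_1\cdots w_{d-2}$. The answer is the AND, over $j$, $a$ and $v\in\{0,1\}$, of

$$[w_{d-1}|_{A_j}\ne a]\ \vee\ [x_{d,j}(a)\ne v]\ \vee\ [z(j)=v].$$

After substituting OR forms and merging, each clause has height at most $d-1$ and fan-in $O(m2^b)$. There are $O(dm2^b)$ clauses.

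**(2)** Fix $s\in\{0,1\}^m$. The cells of layer $d$ addressed by $s$ are specific input bits, which spell words $u_1,\dots,u_{d-2}$. Put $u_{d-1}=s$, and test that

$$u_1=w_1,\qquad u_i(j)=x_{i,j}(u_{i-1}|_{A_j})\quad(2\le i\le d-1,\ j\in[m]).$$

By induction on $i$, the tests pass exactly when $u_i=w_i$ for all $i\le d-1$. Thus some $s$ passes exactly when the answer is 1. Each bit test is a CNF with at most $2^{b+1}$ clauses of width at most $b+2$. Take the OR over $s$ of the merged CNFs.

**(3)** For the sequential system, fix a balanced binary tree on each $A_j$. Use facts $[w_{i-1}|_B=a]$ for its nodes $B$, each derived from the two children. The root fact and one table literal give the value of $w_i(j)$. A table costs $O(m2^b)$ rules and $O(\log m)$ depth.

For doubling, use facts $[i,u\to i',v]$, meaning that pointer $u$ at layer $i$ leads to pointer $v$ at layer $i'\le d-1$. A one-layer fact is a conjunction of $m$ literals and is derived by a balanced tree. Compose these facts along a balanced tree on the layers, using $2^{3m}$ rules per node. Derive $[w_1=u]$ by another balanced tree, combine it with $[1,u\to d-1,v]$, and finish with one lookup in layer $d$.

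In both systems, the derivation that follows the true pointers is thrifty. ∎

## B PROOF OF THEOREM 3.5 (NECESSITY)

Fix $c$ and $\varepsilon$, take $m$ large, and set

$$t_0=\lceil4c/\varepsilon\rceil,\qquad t=2ct_0,\qquad \sigma=2^{-(1-\varepsilon/2)m}.$$

Implied constants may depend on $c$ and $\varepsilon$. Sections B.1–B.3 apply to both tasks.

### B.1 Hard Distribution

Draw a uniform input $y$ and independent uniform words $w_1,\dots,w_d$ of the required lengths. Form $x$ from $y$ by writing $w_1$ into layer 1 and, for $i\ge2$, writing $w_i$ into the cells addressed by $w_{i-1}$. Given the earlier layers, each layer of $x$ is uniform. Thus $x$ is uniform, and its pointers are the $w_i$.

Let $Q_j$ be the set of visited cells of $x$ in layers greater than $j$. For $j\ge1$, it is determined by $w_j,\dots,w_{d-1}$. It is therefore independent of $(y,w_1,\dots,w_{j-1})$.

**Lemma B.1 (Visited cells are spread).** *For $1\le j\le d-1$ and every set $F$ of more than $t$ cells, $\Pr[F\subseteq Q_j]\le\sigma$.*

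*Proof.* We first show that any $t_0$ address sets with distinct indices cover at least $(1-\varepsilon/2)m$ coordinates. Let $\theta=\lfloor q/c\rfloor/q$, and let $X$ count the sets containing a uniform point $(u,v,v')\in\mathbb F_q^3$.

Given $u$, each membership has probability $\theta$. Two memberships are independent unless their polynomials agree at $u$, which happens for at most 6 values of $u$. Each covariance is thus at most $6/q$, and Chebyshev's inequality gives

$$\Pr[X=0]\le\frac1{t_0\theta}+\frac6{q\theta^2}\le\frac\varepsilon4+o(1).$$

The covering claim follows because $q^3=(1-o(1))m$.

We may assume that $F$ lies in layers greater than $j$ and has at most one cell per table, since otherwise the probability is zero. If some layer $i$ contains $t_0$ cells of $F$, the event prescribes at least $(1-\varepsilon/2)m$ bits of $w_{i-1}$. Otherwise $F$ meets more than $2c$ layers. Each of them prescribes at least $b\ge m/(2c)$ bits of a different word, so the probability is at most $2^{-m}$. ∎

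### B.2 Circuits on Spread Subcubes

A *$p$-restriction* leaves each variable free independently with probability $p$, and fixes the others uniformly. We use the switching lemma in the following form (Håstad, 1986; O'Donnell, 2014, Chapter 4).

> Under a $p$-restriction, a DNF or CNF of width at most $\lambda$ has decision-tree depth at least $s$ with probability at most $(5p\lambda)^s$.

Apply it with $p=1/(10\lambda)$ at each height in turn. For a circuit of depth at most $D$ with at most $W$ gates, a $(10\lambda)^{-D}$-restriction then gives every gate a decision tree of depth at most $\lambda$, except with probability $W2^{-\lambda}$.

A tuple of functions *depends* on a variable if some member does. Call a set $F$ *essential* for the tuple at $y$ if the tuple depends on every variable of $F$ after all other variables are fixed to $y$.

**Lemma B.2 (Few essential sets).** *Consider at most $r$ gates of a circuit with at most $n$ variables, at most $W$ gates and depth at most $D$. Let $\lambda\ge\max\{1,\log(Wn^s)\}$ be an integer. For uniform $y$, the expected number of essential sets of size $s$ is at most $2(10\lambda)^{Ds}(r\lambda2^s)^s$.*

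*Proof.* Choose a set $R$ of variables at rate $p=(10\lambda)^{-D}$, independently of $y$, and fix the other variables to $y$. This is a $p$-restriction. Each essential $s$-set lies in $R$ with probability $p^s$.

Suppose the restricted gates have trees of depth at most $\lambda$, and fix such trees. Let $F\subseteq R$ be essential and let $F'\subsetneq F$. Run the trees on all inputs that agree with $y$ outside $F'$. They query at most $r\lambda2^s$ variables in total, and the set queried is determined by $F'$.

Some queried variable lies in $F\setminus F'$. Otherwise, changing the variables of $F\setminus F'$ would alter none of these runs, and $F$ would not be essential. Every essential $s$-subset of $R$ can therefore be built from $\varnothing$ in $s$ steps, with at most $r\lambda2^s$ choices per step.

Failure of the switching lemma adds at most $W2^{-\lambda}n^s\le1$ to the expected count. Dividing by $p^s$ proves the bound. ∎

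**Lemma B.3 (Small dependence).** *Let $\Gamma$ be a circuit with at most $n$ variables, size at most $W$ and depth at most $D$. Fix a list of tuples of its gates, each of length at most $r$, with total length at most $W$. Let $y$ be uniform, and let $Q$ be an independent random set with $\Pr[F\subseteq Q]\le\sigma$ whenever $|F|>t$. Let $\lambda\ge\max\{1,\log(Wn^{2t})\}$ be an integer. Except with probability*

$$4tW\sigma\,(10\lambda)^{2tD}(r\lambda4^t)^{2t},$$

*every listed tuple depends on at most $t$ variables once the variables outside $Q$ are fixed to $y$.*

*Proof.* For each gate, add the AND or OR of each prefix of its inputs, wired directly to those inputs. The resulting circuit has at most $W$ gates and depth at most $D$.

Order these prefix gates topologically, with shorter prefixes first, and follow them by the prefixes of the listed tuples. This gives at most $2W$ items. Each is determined by at most two earlier items, literals or constants.

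If the conclusion fails, take the first item that depends on more than $t$ variables. The set $F\subseteq Q$ of these variables has $t<|F|\le2t$. The restricted item ignores $Q\setminus F$, so $F$ is essential for it at $y$.

Since $Q$ is independent of $y$, this happens for a given item and size with probability at most $\sigma$ times the expectation in Lemma B.2. Sum over the items and the $t$ possible sizes. ∎

### B.3 One Layer per Level

Let $C$ have size at most $S=2^{(1-\varepsilon)m}$. Let $\mathrm{cube}_j$ be the set of inputs that agree with $x$ outside $Q_j$. The set $Q_j$ is defined by $x$ and stays fixed as we move within the cube.

Let $H_j$ be the event that every gate or literal of height at most $j$ depends on at most $t$ variables on $\mathrm{cube}_j$. The event $H_0$ always holds.

**Lemma B.4 (Layer elimination).** *For $1\le j\le d-1$ and $d\le m$,*

$$\Pr[H_{j-1}\wedge\neg H_j]\le2^{-\varepsilon m/2}\,m^{O(d)}.$$

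*Proof.* Condition on $w_1,\dots,w_{j-1}$ and on layers $1,\dots,j$ of $y$. This determines the first $j$ layers of $x$, except for the contents of the $m$ visited cells of layer $j$. The positions of those cells are determined.

For a gate or literal $h$ and a word $u\in\{0,1\}^m$, let $h[u]$ be the function of layers $j+1,\dots,d$ obtained by substituting the known values and writing $u$ into those $m$ cells.

*The auxiliary circuit.* Let $U$ be the set of words of Hamming weight at most $2t$. For each OR gate $g=\bigvee_h h$ of height $j$, each $B\subseteq[m]$ of size $t$, and each $a\in\{0,1\}^B$, define

$$g_{B,a}=\bigvee_h\ \bigwedge_{u\in U:\ u|_B=a}h[u].$$

For an AND gate, exchange the two operations.

One circuit $\Gamma$ computes all these functions, using $|U|$ shared copies of the part of $C$ below height $j$. Its depth is at most $j+1\le d$, and its size is at most $W=m^{4t}S\le2^m$. For each $g$, list the tuple $(g_{B,a})_{B,a}$, whose length is at most $r=(2m)^t$.

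The conditioning determines $\Gamma$. The remaining layers of $y$ are uniform, and $Q_j$ is independent of them and of the conditioning. We can therefore apply Lemmas B.1 and B.3 with $n\le2^m$ and $\lambda=(2t+1)m$. Except with probability $2^{-\varepsilon m/2}m^{O(d)}$, every listed tuple depends on at most $t$ variables on $\mathrm{cube}_j$.

*Recovering the gate.* Assume $H_{j-1}$. For each OR gate $g$ of height $j$, we claim that

$$g[w_j]=\bigvee_{|B|=t}g_{B,\,w_j|_B}\qquad\text{on }\mathrm{cube}_j.\tag{1}$$

By $H_{j-1}$, each child $h$ has a set $B_h\subseteq[m]$ of size $t$ such that $h[u]$, restricted to this cube, is determined by $u|_{B_h}$.

For $B=B_h$, the inner conjunction belonging to $h$ is nonempty and equals $h[w_j]$. So the right side of (1) is at least the left.

Conversely, for any $B$ and $h$, some $u\in U$ agrees with $w_j$ on $B\cup B_h$. The inner conjunction then includes $h[u]=h[w_j]$, so it is at most $h[w_j]$. This proves (1), and the dual identity holds for AND gates.

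Thus each gate of height $j$ is a function of its tuple on $\mathrm{cube}_j$, and depends on at most $t$ variables. Lower gates keep their bound because $\mathrm{cube}_j\subseteq\mathrm{cube}_{j-1}$. ∎

For small enough $\delta$ and $d\le\delta m/\log m$, summing over $j$ gives

$$\Pr[H_0\wedge\cdots\wedge H_{d-1}]\ge1-2^{-\varepsilon m/4}.\tag{2}$$

### B.4 Main Proof

Let $C$ have depth at most $d-1$.

**CHASE.** Write the output as an AND or OR of gates or literals of height at most $d-2$. Let $z$ be $x$ with the contents of the visited cells of layer $d-1$ erased. Their positions depend only on earlier layers, so $w_{d-1}$ is uniform given $z$.

Let $\varphi_z(u)$ be the output of $C$ when $u$ fills the erased cells. The correct answer is $\tau(u|_{A_1})$, where $\tau=x_{d,1}$ is also determined by $z$. On $H_{d-2}$, the function $\varphi_z$ is a DNF or CNF of width at most $t$. By (2), this property of $z$ fails with probability at most $2^{-\varepsilon m/4}$.

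There are at most $2^{1+(2m+1)^t}$ such functions $\varphi$. For a fixed $\varphi$ and uniform $\tau$, the agreement $\Pr_u[\varphi(u)=\tau(u|_{A_1})]$ is an average of $2^b$ independent $[0,1]$-valued variables of mean $1/2$. By Hoeffding's inequality, it exceeds $\frac12+2^{-b/3}$ with probability at most $\exp(-2\cdot2^{b/3})$.

A union bound shows that, except with probability $2^{-m}$, no such $\varphi$ has agreement this large. Averaging over $z$ gives

$$\Pr[C(x)=\mathrm{CHASE}(x)]\le\tfrac12+2^{-b/3}+2^{-\varepsilon m/4}+2^{-m}\le\tfrac12+2^{-\delta m},$$

after decreasing $\delta$ if necessary.

**RECEIPT.** By (2), $H_{d-1}$ holds for some $x$. For this $x$, the circuit depends on at most $t$ variables on $\mathrm{cube}_{d-1}$. On that cube, RECEIPT tests whether $(d-2)m>t$ free bits equal a fixed string, so it depends on all of them. ∎

### B.5 Proof of Corollary 3.6

A non-literal fact has a derivation of depth at most $i$ exactly when some rule for it has all its premises derivable in depth at most $i-1$. Unrolling $D=\lfloor(d-1)/2\rfloor$ rounds of a system of size $S$ therefore gives circuits $C_0,C_1$ for the two answers. They have depth at most $d-1$ and size $O(\kappa dS)$.

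For a stepper, unroll $D=\lfloor(d-1)/\Lambda\rfloor$ steps instead. Computing every gate together with its negation at most doubles the size. In both cases the size is at most $2^{(1-\varepsilon/2)m}$.

Let $p$ be the fraction of inputs answered within $D$ rounds or steps. Both $C_1$ and $\neg C_0$ are correct on these inputs, and exactly one is correct on every other input. Their accuracies sum to $1+p$. Theorem 3.5(1), applied with $\varepsilon/2$, gives $p\le2^{1-\delta m}$. Finally, $D+1$ is at least $d/2$ or $d/\Lambda$, respectively. ∎

## C PROOF OF THEOREM 3.7 (DEEP INSTANCES)

Sample $x$ as in Appendix B.1, and keep $t$ and $\sigma$. Lemma B.1 holds for CHASE at every $d$. We may assume $\kappa\ge1$. Put

$$k=\kappa t,\qquad M=(k+1)2^k(3k+2)m.$$

A *term* is a consistent set of literals. A *sunflower* is a family of distinct sets whose pairwise intersections all equal one set, the *core*. Its *petals* are its members with the core removed. By Erdős & Rado (1960), any family of more than $(k+1)!\,M^k$ sets of size at most $k$ contains a sunflower with $M$ members.

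**Approximators.** For each fact $f$ and $0\le j\le d-2$, we define a family $\mathcal D_j(f)$ of terms of size at most $t$. The terms mention only layers greater than $j$, and the family is determined by the first $j$ layers of $x$.

For a literal $f$, take the single term $\{f\}$ and substitute the first $j$ layers. Substitution deletes true literals and discards falsified terms. For any other fact, put $\mathcal D_0(f)=\varnothing$, and for $j\ge1$ proceed as follows.

1. For each rule concluding $f$, form all consistent unions of one term from $\mathcal D_{j-1}(p)$ for each premise $p$.
2. While the resulting family contains a sunflower with $M$ members, replace those members by the core.
3. Substitute layer $j$ of $x$.
4. Discard terms of size greater than $t$.

Steps 1 and 2 depend only on layers below $j$, and they leave $m^{O(1)}$ terms.

**Two invariants.** Except on the error events bounded below, induction on $j$ gives:

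- **(a)** If $f$ has a thrifty derivation of depth at most $j$, then $\mathcal D_j(f)$ contains a term of true literals on visited cells.
- **(b)** If $x$ satisfies a term of $\mathcal D_j(f)$, then $f$ is derivable on $x$.

Only step 4 can break (a). For it to do so, a term left by step 2 must have more than $t$ cells beyond layer $j$, all in $Q_j$. These terms are independent of $Q_j$. By Lemma B.1, the total error probability is at most $dS\,m^{O(1)}\sigma$.

Only step 2 can break (b), and only if $x$ satisfies no petal of a replaced sunflower. The petals are disjoint as sets of literals, so each shares a variable with at most $k$ others. At least $M/(k+1)$ of them therefore have pairwise disjoint variables. Layers $j,\dots,d$ are uniform given the earlier layers, so all these petals fail with probability at most

$$(1-2^{-k})^{M/(k+1)}\le e^{-(3k+2)m}.$$

Each replacement shrinks the family, so there are at most $(2n+1)^k\le2^{3km}$ replacements per pair $(f,j)$. The total error probability for (b) is at most $dS2^{-2m}$.

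**Conclusion.** Let $E_v$ be the event that $\mathcal D_{d-2}(\mathrm{ans}_v)\ne\varnothing$. Condition on values of the first $d-2$ layers for which $E_v$ holds, and choose a term in this family.

The input satisfies the term with probability at least $2^{-t}$. Since $w_{d-1}$ is still uniform, the term mentions the visited cell of layer $d$ with probability at most $t2^{-b}$. If it does not, flipping that cell preserves the term and changes the answer. So with probability at least

$$\tfrac12\bigl(2^{-t}-t2^{-b}\bigr)\ge2^{-t-2},$$

the term holds and the answer is not $v$. In that case (b) fails, because a wrong answer is never derivable. Hence $\Pr[E_v]\le2^{t+2}dS2^{-2m}$.

By (a), a thrifty derivation of depth at most $d-2$ therefore exists with probability at most

$$dS\,m^{O(1)}\sigma+2^{t+3}dS2^{-2m}\le2^{-\varepsilon m/4}.\qquad∎$$

## D SPEEDUP CONSTRUCTIONS

All three constructions use components $k=1,\dots,\lfloor\log N\rfloor$ on disjoint input bits. Component $k$ has depth parameter $d_k$ and

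$$m_k=\lceil(k+\tfrac12)\log N\rceil,\qquad c_k=4(k+1).$$

Thus $2^{b_k}\le N^{1/4}$ and $m_k=O(\log^2N)$. In each construction $d_k=O(N^{1/4})$, so the components fit into $N$ bits for large $N$. Unused bits are ignored, and the function is 0 for smaller $N$. Given the $d_k$, constructing the address sets and evaluating the components takes polynomial time.

### D.1 Proof of Theorem 3.8 and Corollary 3.9

Let $F_N$ be the AND of the functions $\mathrm{RECEIPT}_{m_k,d_k(N)}$. Fix $a$.

For the upper bound, use Theorem 3.4(2) on the components $k<a$. They have depth 3 and total size $N^{a-1/4+o(1)}$. Use Theorem 3.4(1) on the others, with total size $N^{1/2+o(1)}$, and merge their output gates into the final AND. The depth is at most $\max\{4,d_a\}=d_a$, and the size is below $N^a$.

For the lower bound, fix every component except $a$ to an accepting input. A circuit of size $N^a$ for $F_N$ becomes a circuit for component $a$ of size at most $2^{(1-\varepsilon)m_a}$, where $\varepsilon=1/(2a+1)$. Since $d_a=o(m_a/\log m_a)$, Theorem 3.5(2) shows that its depth is at least $d_a$.

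For the corollary, take $d_1=\max\{4,\lfloor\log\log N\rfloor\}$ and $d_{a+1}=\max\{4,\lfloor\log d_a\rfloor\}$. A family of size at most $N^a$ has depth $D\ge d_a$, and $d_a\to\infty$. Size $N^{a+1}$ then permits depth $d_{a+1}\le\log D$ for large $N$. ∎

### D.2 Proof of Theorem 3.10

Take the XOR of the functions $\mathrm{CHASE}_{m_k,d_k}$, where

$$d_k=\max\{3,\lceil(\log N)^{1/(k+1)}\rceil\}\ \text{ for part (1)},\qquad d_k=\max\{3,\lceil N^{1/(4k)}\rceil\}\ \text{ for part (2)}.$$

**Lower bound.** Let $\mathcal R$ have size at most $N^a$, with $a\ge1$ an integer. Fix all input bits outside component $a$ arbitrarily. Among the fixed literals, delete rules that use a false one, and remove the true ones from the premises. Exchange the two answers if necessary. The result is a rule system for component $a$. Depths do not increase, and thrifty derivations remain thrifty.

In part (1), Corollary 3.6 gives $d_{\mathcal R}(x)\ge d_a/2$. In part (2), we have $d_aN^a=O(N^{a+1/4})$ and $2^{m_a}\ge N^{a+1/2}$, so Theorem 3.7 gives $d^{\rm thr}_{\mathcal R}(x)\ge d_a-1$. Each bound fails on at most an $N^{-\Omega(1)}$ fraction of inputs to component $a$, uniformly in the fixed bits. Averaging over those bits gives the stated lower bounds.

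**A shallower system.** For fixed $k$, let $\mathcal R_k$ use doubling on the components below $k$ and sequential evaluation on the rest. Combine their answers by a balanced XOR tree. By Theorem 3.4(3), $\mathcal R_k$ has size $N^{O(k)}$. On every input it has a thrifty derivation of depth $O(d_k\log\log N)$ in part (1), and $O(d_k\log N)$ in part (2).

Choose $k>(a+1)/\beta$. For large $N$, this depth is at most $(d_a/2)^\beta$, and $d_a/2\le d_a-1$. Let $\mathcal R'$ be the union of $\mathcal R$ and $\mathcal R_k$, sharing only literals and answers. It is a polynomial-size rule system for the task, and on every input it is at least as shallow as each of the two. ∎
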